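# On the Threshold Number and the Threshold Order of a Spiking Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spiking neuron can exploit transmission delays when it computes a Boolean function. We study the model with rectangular pulses and binary coding. For $n$ inputs, Schmitt showed that its threshold number lies between $\lfloor n/2\rfloor$ and $n-1$ and that its threshold order is $\Omega(n^{1/3})$. We prove that the threshold number is exactly $n-2$ for all sufficiently large $n$. A linear lower bound on the threshold order follows from a theorem of Sherstov, but it uses exponentially large weights. We show that positive integer weights of polynomial size already give order $\Omega(n/\log n)$, and that weights all equal to 1 give order $\Omega(\sqrt n)$. Each bound is optimal for its class of weights up to a factor $O(\log n)$. For arbitrary weights and $n\ge2$ the order is at most $\lfloor n/2\rfloor$.

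## 1 Introduction

In a spiking neuron, two inputs interact only if their pulses overlap in time. A single neuron thus evaluates a whole sequence of weighted sums. These sums are strongly related, since each input keeps its weight and contributes during one time interval only. How much computational power remains under this constraint?

Schmitt [11] approached the question through two measures. The threshold number counts the gates that a disjunction of threshold gates needs to simulate the neuron. The threshold order is the degree that a polynomial threshold gate needs. He determined the first up to a factor of 2. For the second he proved the lower bound $\Omega(n^{1/3})$ and left the tight bound open.

Section 2 describes the model and earlier work. In Section 3 we improve both bounds on the threshold number so that they meet at $n-2$ for large $n$. Section 4 treats the threshold order. Its main result is the lower bound $\Omega(n/\log n)$ for polynomially bounded weights. We also raise the exponent for unit weights from $1/3$ to its optimal value $1/2$. Section 5 states what remains open.

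## 2 Basic concepts and related work

We use the "spiking neuron of type A" of Maass [8] with binary coding. It has weights $w_1,\dots,w_n\in\mathbb R$, delays $d_1,\dots,d_n\ge0$ and a threshold $\theta$. Input $i$ is *active* at time $t$ if $d_i\le t<d_i+1$. On $x\in\{0,1\}^n$, the *potential* at time $t$ is the sum of $w_ix_i$ over the active inputs. The neuron outputs 1 if the potential is at least $\theta$ at some time. We assume $\theta>0$, since otherwise the output is constant. Inputs of positive weight are *excitatory*, and inputs of negative weight are *inhibitory*.

A *threshold gate* tests one linear inequality. The set $S$ of inputs active at a given time is called a *window*, and its gate tests $\sum_{i\in S}w_ix_i\ge\theta$. The neuron computes the disjunction of the gates of its windows, of which there are at most $2n$. This function is *unate*: it becomes monotone when the inhibitory variables are complemented. We also use the standard fact that $y\vee g$ and $y\wedge g$ are threshold functions whenever $g$ is one and $y$ is a literal.

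Maass [8] showed that a threshold circuit may need $\Omega(n/\log n)$ gates to simulate such a neuron. Maass and Schmitt [9] studied its VC-dimension and the complexity of learning its parameters. Among later results, the closest to ours are Sherstov's lower bounds for intersections of two halfspaces [12, 14], which we discuss in Section 4.

## 3 On the threshold number

The *threshold number* of a Boolean function is the least number of threshold gates whose disjunction equals it. The threshold number of a spiking neuron with $n$ inputs is the maximum over all choices of weights, delays and threshold. The notion goes back to Jeroslow [6], Chvátal and Hammer [3], and Hammer et al. [4]. For the spiking neuron, Maass and Schmitt [9] gave the upper bound $2n-1$. Schmitt [11] lowered it to $n-1$ and proved the lower bound $\lfloor n/2\rfloor$.

Our upper bound starts from Schmitt's count of the relevant windows and shows that in the extreme case two gates can be merged.

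**Theorem 1** *A spiking neuron with $n\ge3$ inputs has threshold number at most $n-2$.*

**Proof.** We prove the bound $\max(1,n-2)$ by induction on $n$. Unate functions of at most two variables are threshold functions, so let $n\ge3$. Let $f$ be the function computed. If $x_i\le f$ for some $i$, then $f=x_i\vee f_0$, where $f_0$ is computed by the neuron without input $i$. We apply the induction hypothesis to $f_0$ and absorb $x_i$ into one gate.

Otherwise, take a minimal family of windows $S_1,\dots,S_k$, in temporal order, whose gates $g_1,\dots,g_k$ have disjunction $f$. We may assume $k\ge n-1$. No $g_j$ is constant, and none satisfies $x_i\le g_j$. Hence $|S_j|\ge2$. Moreover, if $|S_j|=2$, then $g_j$ is a conjunction of two literals. Their signs are those of the weights, and at least one is positive.

By minimality $g_j$ and $g_{j+1}$ are incomparable, so $|S_j\triangle S_{j+1}|\ge2$. The windows containing a given input are consecutive. Therefore

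$$2(k+1)\le |S_1|+\sum_{j<k}|S_j\triangle S_{j+1}|+|S_k|\le 2n .$$

Thus $k=n-1$, and every term in the middle equals 2. Number the inputs so that $g_1=x_1\wedge y$, where $y$ is a literal of $x_2$. Let $S_j$ be the last member of the family that contains input 1.

- If $j=1$, then $S_2$ consists of input 2 and one other input. So $g_2=y\wedge y'$ for a literal $y'$, and $g_1\vee g_2$ is a threshold function.
- If $j=k$, then $g_k=x_1\wedge y'$ for a literal $y'$, and $g_1\vee g_k$ is a threshold function.
- If $1<j<k$, the weighted sum of $g_j$ minus that of $g_{j+1}$ has the form $w_1x_1+cx_u$. Incomparability forces $c<0$, so $g_j\le g_{j+1}$ when $x_1=0$. We can therefore replace $g_1$ and $g_j$ by the single gate $x_1\wedge(y\vee g_j)$.

In each case $n-2$ gates suffice. □

Call two true points $p,p'$ of $f$ *incompatible* if there are false points $q,q'$ with $p+p'=q+q'$ as vectors. A threshold gate $g\le f$ cannot accept both. Hence $k$ pairwise incompatible points force a threshold number of at least $k$. This classical argument underlies the lower bounds in [3, 4, 11]. We construct a neuron with $n-2$ such points.

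**Theorem 2** *For all sufficiently large $n$, a spiking neuron with $n$ inputs has threshold number at least $n-2$.*

**Proof.** Choose $G\in\{4,5\}$ with the parity of $n$. Write $n=Gs+2r$, where $s=2m+1$, $m$ is even and $0\le r<10$. Put

$$H=m^3,\qquad T=H+\tfrac52m,\qquad \theta=T-2m-\tfrac12,\qquad \beta_l=2+l/m^4 .$$

*The neuron.* There are *main* inputs $1,\dots,Gs$, and input $i$ has delay $i/s$. We divide them into $G$ consecutive blocks, each with positions $0,\dots,2m$.

- The first block consists of $h,b_1,a_1,\dots,b_m,a_m$, in this order. Here $h$ has weight $\theta-3$, $b_l$ has weight $-\beta_l$, and $a_l$ has weight $3+\beta_1+\dots+\beta_{l-1}$.
- The last block has the same weights in reverse order. Its inputs are denoted by $\tilde h,\tilde b_l,\tilde a_l$.
- In the middle blocks, odd positions have weight $-2$, positions $m$ and $m+2$ have weight $m+1$, and position $m+4$ has weight $H$. Inputs $s+1$ and $(G-1)s$ also have weight $H$. All other inputs of these blocks have weight 3.

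Inputs of weight $H$ are called *heavy*. For $1\le j\le(G-1)s+1$, let

$$I_j=\Bigl[\tfrac{j+s-1}{s},\tfrac{j+s}{s}\Bigr),\qquad W_j=\{j,\dots,j+s-1\}.$$

The main inputs active during $I_j$ are those of $W_j$, and exactly $m$ of them are inhibitory. At all other times the active main inputs form an initial segment of the first block or a final segment of the last. We call $j$ and $j+s-1$ the *ends* of $W_j$, and we call $j$ *inner* if $2\le j\le(G-1)s$. For inner $j$, the set $W_j$ contains a heavy input, and at most one of its ends is heavy.

The remaining inputs form $r$ *extra pairs*. Pair $i$ has weights $2$ and $-2$ and a common delay in the interior of $I_{i+1}$. It becomes active during $I_{i+1}$ and inactive during $I_{i+1+s}$. We call these $2r$ indices *special*. They are distinct and inner.

*Sets and masses.* We identify an input vector with the set consisting of its excitatory inputs of value 1 and its inhibitory inputs of value 0. Moving an element from one set to another that lacks it preserves the sum of the two vectors.

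The *mass* $\mu$ of a main input other than $h,\tilde h$ is the absolute value of its weight, rounded to the nearest integer. It is always at least 2, and $\mu(a_l)=2l+1$. In an extra pair, the excitatory input has mass 2 and the inhibitory input has mass 0.

Suppose $h,\tilde h\notin p$. During $I_j$ the main inputs contribute

$$\mu(p\cap W_j)-2m+O(1/m) \tag{1}$$

to the potential, and each extra pair contributes at most its mass in $p$. Outside the intervals $I_j$ the potential is $O(m^2)$ and hence below $\theta$. So $p$ is false if the mass of its active elements never exceeds $T-1$.

*The true points.* The $2m$ *outer points* are $\{h,a_l,b_l\}$ and $\{\tilde h,\tilde a_l,\tilde b_l\}$. The former has potential exactly $\theta$ when $a_l$ becomes active, and the latter is true by symmetry.

For every inner $j$ we take an *inner point* whose main part is a subset of $W_j$ of mass $T$. For every special $j$ we take a second inner point. Its main part is a subset of $W_j$ of mass $T-2$, and it contains both inputs of the pair that makes $j$ special. In addition, each inner point of index $j$ contains the inhibitory input of every pair that is active throughout $I_j$, and no further extra inputs.

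Every inner point has mass $T$. By (1), it reaches the threshold during a suitable part of $I_j$. The total number of points is

$$2m+\bigl((G-1)s-1\bigr)+2r=n-2 .$$

We choose the main parts so that the following conditions hold.

(a) An inner point of index $j$ contains both ends of $W_j$.

(b) It contains exactly one heavy input, and none of the sets $\{a_l,b_l\}$ or $\{\tilde a_l,\tilde b_l\}$.

(c) Every inner point $p$ can *pass a unit* to every other inner point $p'$. This means that an exchange of main inputs between $p\setminus p'$ and $p'\setminus p$ lowers the mass of $p$ by exactly 1, while each point keeps its two ends.

*Choice of the main parts.* Let $K=\lfloor m^{1/3}\rfloor$. Each main part is built independently in four steps. Two main inputs are *adjacent* if their numbers differ by 1.

1. Take both ends of $W_j$. If neither is heavy, add a heavy input of $W_j$. The non-heavy inputs taken have total mass between 2 and $2m+3$, because one end is inhibitory unless $W_j$ is a middle block.

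2. If this mass is at most $m$, consider the two inputs of $W_j$ in positions $m$ and $m+2$. Their masses lie in $[m-1,m+3]$, neither is an end, and at most one is adjacent to an end. Add one that is not. In all cases the non-heavy mass now lies in $[m+1,2m+3]$.

3. Fix $K$ excitatory inputs of $W_j$, each of odd mass at most $2K+5$, that are neither ends nor adjacent to an end. They can be found in positions $2,4,\dots,2K+4$, or in the mirrored positions if $W_j$ meets the last block. Add a uniformly random subset of them, subject to the mass still missing being even.

4. The missing mass now lies between $m/2-o(m)$ and $3m/2$. Supply it by a uniformly random set, of the required size, of inhibitory inputs of $W_j$ that are neither taken nor adjacent to an input already taken. There are $m-O(K)$ candidates, and between $m/5$ and $3m/4$ are needed.

Conditions (a) and (b) hold by construction. For (c), fix $p\ne p'$. In step 3, any $K-1$ of the choices are independent fair coin tosses. Among the $K$ inputs fixed for $p$, consider $K-2$ that are not ends for $p'$. They lie in $p\setminus p'$ independently, each with probability at least $1/4$. So one of them, say $u$, lies in $p\setminus p'$, except with probability at most $(3/4)^{K-2}$.

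Now condition on $p$ and on the first three steps for $p'$. At least $m/5$ candidates in step 4 lie outside $p$, so the expected number of them chosen for $p'$ is at least $m/25$. By Hoeffding's inequality for sampling without replacement [5], at least $K+2$ are chosen, except with probability $e^{-\Omega(m)}$. Exchanging $u$ for $(\mu(u)-1)/2$ of them passes a unit. A union bound over the $O(m^2)$ ordered pairs shows that (c) can be achieved.

*Incompatibility.* In each case we move elements between the two points so that both become false.

- *Inner points $p,p'$ of indices $i<j$.* The ends $u=i\in p\setminus p'$ and $v=j+s-1\in p'\setminus p$ are never active together. Suppose $\mu(v)\le\mu(u)$; the other case is symmetric. Let $p$ pass a unit to $p'$, and move $v$ to $p$. The second point now has mass $T+1-\mu(v)\le T-1$. The first has mass $T-1+\mu(v)$, and at all times one of $u,v$ is inactive. Both are false.

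- *Inner points of the same special index.* Let $p'$ be the one containing the extra pair. Move the inhibitory input of this pair to $p$, and let $p$ pass a unit to $p'$. Both main parts now have mass $T-1$, and no extra pair makes a positive contribution. Both points are false by (1).

- *An outer point, say $\{h,a_l,b_l\}$, and an inner point $p$.* By (b), we can exchange the heavy input of $p$ for one of $a_l,b_l$ that $p$ lacks. The mass of $p$ drops below $T$. The other new point has potential at most $\theta-2$ while $h$ is active. At other times its active mass is at most $H+2m+1<T$.

- *Outer points $\{h,a_i,b_i\}$ and $\{h,a_l,b_l\}$ with $i<l$.* Form $\{h,a_i,b_l\}$ and $\{h,a_l,b_i\}$. Their potentials never exceed $\theta-\beta_i$ and $\theta-\beta_l+\beta_i$, respectively. Both values are below $\theta$. The last block is treated symmetrically.

- *Outer points from different blocks.* Form $\{h,\tilde h\}$ and the set of the other four elements. Both are false. □

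**Corollary 3** *For all sufficiently large $n$, the threshold number of a spiking neuron with $n$ inputs equals $n-2$.*

## 4 On the threshold order

A real polynomial $p$ *represents* $f$ if, on $\{0,1\}^n$, we have $p(x)\ge0$ exactly when $f(x)=1$. The least degree of such a polynomial is the *threshold order* of $f$, also called its threshold degree. For a class of neurons we again take the maximum. Negating $f$ or complementing variables preserves the order. Fixing or identifying variables cannot raise it.

Schmitt [11] obtained the lower bound $\Omega(n^{1/3})$, with all weights equal to 1, from a theorem of Minsky and Papert [10]. He also gave the upper bound $n-1$. Later, Sherstov [12, Theorem 1] proved that some conjunction of two threshold gates on $n$ variables has order $\Omega(n)$; an explicit example is in [14].

Sherstov's theorem settles the growth rate for unrestricted weights. Negate the conjunction and give each gate its own copy of the variables. Complement variables to make the weights nonnegative, and scale both thresholds to 1. With delays 0 and 2 for the two gates, we obtain a spiking neuron of linear order.

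This neuron has exponentially large weights, and with two gates that is unavoidable. A disjunction of two gates with integer weights of absolute value at most $W$ has order $O(\log(nW))$ [1, 7]. Our main result in this section is that a spiking neuron comes close to linear order with small weights.

**Theorem 4** *Spiking neurons with $n$ inputs and positive integer weights of size $O(n^{26})$ attain threshold order $\Omega(n/\log n)$.*

We have not tried to optimize the exponent 26. In the proof, the potential passes through $k$ values whose distances below the threshold, suitably scaled, form a vector $Z$. Averaging turns a representing polynomial of degree less than $k$ into a function of $Z$ of a restricted form. We then show that such a function is controlled by its values on the boundary $\min Z=0$. As a result, it cannot change sign immediately next to every boundary point.

We first show how a neuron can follow a sequence of partial sums.

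**Lemma 5** *Let $A_0,\dots,A_{k-1}$ be linear forms with positive coefficients on disjoint sets of Boolean variables, and let $c_0,\dots,c_{k-1}>0$. The function that is 1 exactly when*

$$\max_{0\le j<k}\ \sum_{i=0}^{j}(A_i-c_i)\ge0 \tag{2}$$

*is computed by a spiking neuron in which some auxiliary inputs are fixed to 1. The variables have their coefficients as weights. For each $j\ge1$ there is a group of auxiliary inputs, whose weights may be any positive numbers with sum $c_j$.*

**Proof.** Give the variables of $A_j$ delay $1+j/k$, give auxiliary group $j$ delay $j/k$, and let $\theta=c_0+\dots+c_{k-1}$. During $[1+j/k,\,1+(j+1)/k)$ the potential is $\theta+\sum_{i\le j}(A_i-c_i)$. Every other window is contained in one of these $k$ windows, and all weights are positive. □

The increments will be encoded with the help of the following result.

**Proposition 6 (Sherstov [12, Theorem 4.3])** *There is a constant $0<\alpha<1$ with the following property. For every $N$ there are integers $u_1,\dots,u_N$ and, for each $s\in\mathbb Z$, a probability distribution $\nu_s$ on*

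$$\Bigl\{x\in\{0,1\}^N:\ \sum_i u_ix_i\equiv s \pmod{2^{\lfloor\alpha N\rfloor+1}}\Bigr\}$$

*such that every polynomial of degree at most $\lfloor\alpha N\rfloor$ has the same expectation under all $\nu_s$.*

The next lemma adapts the reduction in [12, Section 5] so that degree and range can be chosen separately.

**Lemma 7** *For integers $D,R\ge1$ there are a linear form $A$ in $O(D+\log R)$ Boolean variables with coefficients in $\{1,\dots,2R\}$, and a positive integer $c=O(R(D+\log R))$, with the following property. For each integer $s$ with $|s|\le R$ there is a distribution on $\{A=c+s\}$. Under these distributions, the expectation of any monomial of degree $d<D$ is a polynomial in $s$ of degree at most $d$.*

**Proof.** Let $M$ be the power of two with $R<M\le2R$. Apply Proposition 6 with $N=O(D+\log R)$ such that $\lfloor\alpha N\rfloor\ge\max(D,\log_2M)$. Replace each $u_i$ by its residue modulo $M$ in $\{1,\dots,M\}$, and put

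$$A=\sum_{i=1}^Nu_ix_i+M\sum_{j=1}^{N+2}y_j,\qquad c=(N+1)M .$$

Draw $x$ from $\nu_s$. Then $w=(c+s-\sum_i u_ix_i)/M$ is an integer in $[0,N+2]$. Draw $y$ uniformly among the vectors with $w$ ones.

Given $x$, a product of $b$ distinct variables $y_j$ has as its expectation a polynomial of degree $b$ in $w$. So the conditional expectation of a monomial of degree $d$ is a polynomial of degree at most $d$ in $(x,s)$. The required moments of $x$ do not depend on $s$. □

We also need an interpolation estimate that is independent of the degree.

**Lemma 8** *Let $B_0,\dots,B_r$ be the Lagrange basis polynomials for the nodes $0,1^4,\dots,r^4$. Then for all $x\ge0$,*

$$|B_0(x)|+3\sum_{m=1}^r e^m|B_m(x)|\le\exp(12x^{1/4}).$$

**Proof.** Let $\Pi(x)=\prod_{i\ge1}(1+x/i^4)$. Then $|B_0(x)|\le\Pi(x)$, and

$$\ln\Pi(x)\le\int_0^\infty\ln(1+x/u^4)\,du=\pi\sqrt2\,x^{1/4}.$$

For $m\ge1$ we have

$$B_m(x)=\frac{x}{m^4}\prod_{1\le i\le r,\ i\ne m}\frac{1-x/i^4}{1-m^4/i^4}.$$

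Extending the product of the denominators to all $i\ge1$ with $i\ne m$ only decreases its absolute value. Euler's products for $\sin$ and $\sinh$ give

$$\prod_{i\ne m}\Bigl|1-\frac{m^2}{i^2}\Bigr|=\frac12,\qquad \prod_{i\ne m}\Bigl(1+\frac{m^2}{i^2}\Bigr)=\frac{\sinh\pi m}{2\pi m}.$$

Hence $|B_m(x)|\le4\pi x\,\Pi(x)/(m^3\sinh\pi m)$. Since $12\pi\sum_{m\ge1}e^m/(m^3\sinh\pi m)<10$, the left side in the lemma is at most $(1+10x)\Pi(x)$. Finally, $1+10x\le\exp(4(10x)^{1/4})$ and $4\cdot10^{1/4}+\pi\sqrt2<12$. □

We now define the vectors $Z$ to be used. Put $\sigma_\ell=48^{-4\ell}$. For a number $z$, let $Z+z$ denote the result of adding $z$ to every coordinate of $Z$.

Let $\mathcal Z_0=[0,\infty)$. For $\ell\ge1$, let $\mathcal Z_\ell$ consist of the vectors $(Z',Z'')$ with $Z',Z''\in\mathcal Z_{\ell-1}$ such that

$$\min Z'-\min Z''\in\sigma_\ell\mathbb Z\qquad\text{and}\qquad|\min Z'-\min Z''|\le2^{8\ell}\sigma_{\ell-1}.$$

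The set $\mathcal Z_\ell$ is closed under shifts $Z\mapsto Z+z$ that keep the coordinates nonnegative. Call a vector of $\mathcal Z_\ell$ *grounded* if its minimum is 0. By induction, the coordinates of a grounded vector are multiples of $\sigma_\ell$ and are at most $\sum_{i\ge1}2^{8i}\sigma_{i-1}\le512$. In particular, $\mathcal Z_\ell$ has finitely many grounded vectors.

Define $\Phi_0(Z)=\exp(12Z^{1/4})$ and, for $Z=(Z',Z'')\in\mathcal Z_\ell$,

$$\Phi_\ell(Z)=\exp\bigl(12(\min Z/\sigma_\ell)^{1/4}\bigr)\,\Phi_{\ell-1}(Z')\,\Phi_{\ell-1}(Z'').$$

For $x\ge0$ we have

$$\Phi_\ell(Z+x\sigma_\ell)\le\exp(13x^{1/4})\,\Phi_\ell(Z)\qquad\text{for all }Z\in\mathcal Z_\ell, \tag{3}$$

$$\Phi_\ell(Y+x\sigma_\ell)\ge\exp(12x^{1/4})\,\Phi_\ell(Y)\qquad\text{for grounded }Y. \tag{4}$$

Inequality (3) follows by induction from the subadditivity of the fourth root, since $12+2\cdot13/48<13$. Inequality (4) holds because $\Phi_{\ell-1}$ is increasing.

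Define $\lambda(j)$ by letting $2^{\lambda(j)-1}$ be the largest power of two dividing $j$. For $Z\in\mathcal Z_\ell$, the difference $Z_j-Z_{j+1}$ is a multiple of $\sigma_{\lambda(j)}$ of absolute value at most 512. A *term* on $\mathcal Z_\ell$ is an expression

$$F(Z)=\prod_{i=1}^{2^\ell}Z_i^{a_i}\ \prod_{j\in E}\varphi_j(Z_j-Z_{j+1}),$$

where the $a_i$ are nonnegative integers, $E\subseteq\{1,\dots,2^\ell-1\}$, and the $\varphi_j$ are arbitrary real functions. Its *cost* is $\sum_ia_i+\sum_{j\in E}2^{\lambda(j)}$.

For a finitely supported signed measure $\tau$ on $\mathcal Z_\ell$, write

$$\tau F=\sum_Y\tau(Y)F(Y),\qquad \|\tau\|=\sum_Y|\tau(Y)|\,\Phi_\ell(Y).$$

The following lemma is the central step. Its proof uses a device common in constructions of dual polynomials (see, e.g., [13]): the tensor product of two signed measures annihilates a product of functions as soon as one factor is annihilated.

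**Lemma 9** *For every $Z\in\mathcal Z_\ell$ there is a signed measure $\tau$ on the grounded vectors of $\mathcal Z_\ell$ such that $\|\tau\|\le\Phi_\ell(Z)$ and $\tau F=F(Z)$ for all terms $F$ of cost less than $2^\ell$.*

**Proof.** We use induction on $\ell$. For $\ell=0$ the terms in question are constant, and the unit mass at 0 suffices.

Let $\ell\ge1$ and $d=2^\ell$. Write $Z=Y+x\sigma_\ell$ with $Y$ grounded. If $F$ has cost less than $d$, then $F(Y+z)$ is a polynomial in $z$ of degree less than $d$. With the basis of Lemma 8 for $r=d-1$, this gives

$$F(Z)=B_0(x)F(Y)+\sum_{m=1}^{d-1}B_m(x)\,F(Y+m^4\sigma_\ell). \tag{5}$$

Fix $m\ge1$ and write $Y+m^4\sigma_\ell=(V',V'')$. All coordinates of this vector are multiples of $\sigma_\ell$. Let $\tau',\tau''$ be the measures that the induction hypothesis gives for $V',V''$.

We next construct a signed measure $\rho'$ on $\mathcal Z_{\ell-1}$ with three properties:

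- $\rho'F'=F'(V')$ for all terms $F'$ of cost less than $d$;
- $\|\rho'\|\le\Phi_{\ell-1}(V')$;
- the minimum of every vector in its support is a multiple of $\sigma_\ell$ and is at most $d^8\sigma_{\ell-1}$.

If $\min V'\le d^8\sigma_{\ell-1}$, take the unit mass at $V'$. Otherwise $V'=U+z\sigma_{\ell-1}$ with $U$ grounded and $z>d^8$. Let $\rho'$ be given by Lagrange interpolation from the vectors $U+i\sigma_{\ell-1}$, $0\le i<d$. Each coefficient has absolute value at most $z^d$. Put $w=z^{1/4}\ge d^2$. Then $d\ln z=4d\ln w\le4w$ and $\ln d+13d^{1/4}\le14d\le7w$. By (3) and (4),

$$\|\rho'\|\le d\,z^d\exp(13d^{1/4})\,\Phi_{\ell-1}(U)\le e^{12w}\,\Phi_{\ell-1}(U)\le\Phi_{\ell-1}(V').$$

Define $\rho''$ for $V''$ in the same way, and put

$$\tau_m=\tau'\otimes\rho''+\rho'\otimes\tau''-\tau'\otimes\tau''.$$

By the third property, $\tau_m$ is supported on grounded vectors of $\mathcal Z_\ell$. On these, $\Phi_\ell$ is the product of the values of $\Phi_{\ell-1}$ on the two halves. Since $m^4\sigma_\ell=(m/48)^4\sigma_{\ell-1}$, inequality (3) gives

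$$\|\tau_m\|\le3\,\Phi_{\ell-1}(V')\,\Phi_{\ell-1}(V'')\le3e^{26m/48}\,\Phi_\ell(Y)\le3e^m\,\Phi_\ell(Y).$$

Let $F$ be a term of cost less than $d$. The middle index $d/2$ is not in its set $E$, since that index alone would cost $d$. So $F$ is a product of terms $F'$ and $F''$ on the two halves, and their costs add up to that of $F$. One of them has cost less than $d/2$. Hence

$$F(V',V'')-\tau_mF=\bigl(F'(V')-\tau'F'\bigr)\bigl(F''(V'')-\tau''F''\bigr)=0 .$$

Let $\tau_0$ be the unit mass at $Y$, and put $\tau=\sum_{m=0}^{d-1}B_m(x)\tau_m$. Then $\tau F=F(Z)$ by (5). Lemma 8 and (4) give $\|\tau\|\le\exp(12x^{1/4})\Phi_\ell(Y)\le\Phi_\ell(Z)$. □

**Proof of Theorem 4.** Let $k=2^L$ and $\delta=\sigma_L/(10^6k^2)$. We apply Lemma 7 to $k$ disjoint blocks of variables.

- For block 0, take $D=k$ and $R=513/\delta$. This gives $A_0$ and $c_0$.
- For block $j$ with $1\le j<k$, take $D=2^{\lambda(j)}$ and $R=512/\sigma_{\lambda(j)}$. Multiply the resulting form and constant by the integer $\sigma_{\lambda(j)}/\delta$ to obtain $A_j$ and $c_j$.

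Let $f$ be the function (2), realized as in Lemma 5 with one auxiliary input per group. Block 0 has $O(k)$ variables, and block $j$ has $O(2^{\lambda(j)})$. For each $\ell\in\{1,\dots,L\}$ there are $k/2^\ell$ indices with $\lambda(j)=\ell$. The neuron therefore has $O(k\log k)$ inputs. Its weights are positive integers of size $O(k/\delta)$, which is $O(k^{26})$ because $48^4<2^{23}$.

We show that $f$ has order at least $k$. Suppose that a polynomial $p$ of degree less than $k$ represents $f$. For $Z\in\mathcal Z_L$ with $\min Z\in\{0,\delta\}$, draw the blocks independently from the distributions of Lemma 7. Use $s=-Z_1/\delta$ in block 0 and $s=(Z_j-Z_{j+1})/\sigma_{\lambda(j)}$ in block $j$. The partial sums in (2) are then $-Z_1/\delta,\dots,-Z_k/\delta$. Thus the expectation $P(Z)$ of $p$ satisfies

$$P(Y)\ge0>P(Y+\delta)\qquad\text{for every grounded }Y\in\mathcal Z_L. \tag{6}$$

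Consider a monomial of $p$ that has degree $e_j$ in block $j$. Its expectation is a product over the blocks. Block 0 contributes a polynomial in $Z_1$ of degree at most $e_0$. If $j\ge1$ and $e_j<2^{\lambda(j)}$, block $j$ contributes a polynomial in $Z_j-Z_{j+1}$ of degree at most $e_j$. Otherwise it contributes some function of this difference, at cost $2^{\lambda(j)}\le e_j$. Hence $P$ is a linear combination of terms of cost less than $k$. We use this expression to define $P$ on all of $\mathcal Z_L$.

Among the finitely many grounded vectors, choose $Y$ to maximize $|P(Y)|/\Phi_L(Y)$. By Lemma 9,

$$|P(Z)|\le\frac{|P(Y)|}{\Phi_L(Y)}\,\Phi_L(Z)\qquad\text{for all }Z\in\mathcal Z_L .$$

The polynomial $q(z)=P(Y+z)$ has degree less than $k$. By (3), it satisfies $|q(z)|\le e^{13}q(0)$ on $[0,\sigma_L]$. Markov's inequality [2] states that $\max|q'|\le(2k^2/a)\max|q|$ for a polynomial of degree at most $k$ on an interval of length $a$. Therefore

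$$|q(\delta)-q(0)|\le2e^{13}10^{-6}\,q(0)\le q(0).$$

So $q(\delta)\ge0$, which contradicts (6).

Given $n$, choose $k=\Theta(n/\log n)$ so that the neuron has at most $n$ inputs. Pad it with inputs of weight 1, which can be fixed to 0. □

Next we return to the setting of Schmitt's lower bound, in which all weights are 1. We use the parabolas of Minsky and Papert [10]. In their construction each parabola has its own variables. Here consecutive parabolas share all but a linear increment.

**Theorem 10** *Spiking neurons with $n$ inputs and all weights equal to 1 attain threshold order at least $\lfloor\sqrt{n/28}\rfloor$.*

**Proof.** Let $r=\lfloor\sqrt{n/28}\rfloor\ge1$. Let $A_0$ be the sum of $4r^2$ variables, with $c_0=4r^2$. For $1\le j\le r$, let $A_j$ be the sum of $16r$ variables, with $c_j=8r$. Lemma 5, with auxiliary inputs of weight 1, gives a neuron with $28r^2$ inputs.

For $z\in\{0,\dots,2r\}$, draw the blocks independently and uniformly subject to

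$$A_0=4r^2-z^2,\qquad A_j=8r+4z-8j+4 .$$

The partial sums in (2) are $-(z-2j)^2$ for $0\le j\le r$. So the output is 1 exactly for even $z$.

The expectation of a representing polynomial of degree $d$ is a polynomial in $z$ of degree at most $2d$. After adding a small positive constant, it changes sign $2r$ times. Hence $d\ge r$. □

We turn to upper bounds. The first is the Chebyshev construction of Klivans et al. [7], applied to the windows of a neuron.

**Proposition 11** *A spiking neuron with $n\ge2$ inputs and integer weights of absolute value at most $W$ has threshold order $O(\sqrt{nW}\log n)$.*

**Proof.** We may assume that $\theta$ is an integer in $[1,nW]$. For a window with potential $v$, consider $T_d\bigl(1+(v-\theta+1)/(nW)\bigr)$, where $T_d$ is the Chebyshev polynomial of degree $d$. This value lies in $[-1,1]$ if $v<\theta$. For a suitable $d=O(\sqrt{nW}\log n)$, it exceeds $4n$ if $v\ge\theta$. The sum over the at most $2n$ windows thus exceeds $2n$ exactly when the neuron outputs 1. □

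So Theorem 10 is optimal up to a factor $O(\log n)$. Moreover, order $\Omega(n/\log n)$ requires $W=\Omega(n/\log^4n)$. The $O(\log n)$ bits per weight in Theorem 4 are therefore optimal up to a constant factor.

The second upper bound halves the one in [11]. It uses only unateness, and the elementary argument may well be known for monotone functions.

**Proposition 12** *A spiking neuron with $n\ge2$ inputs and arbitrary weights has threshold order at most $\lfloor n/2\rfloor$.*

**Proof.** After complementing variables, the function $f$ is monotone. Let $d=\lfloor n/2\rfloor$, let $|x|$ denote the number of ones in $x$, and put

$$p(x)=\sum_{\substack{f(a)=1\\|a|\le d}}\ \prod_{i:\,a_i=1}x_i\;-\sum_{\substack{f(a)=0\\|a|>d}}\ \prod_{i:\,a_i=0}(1-x_i)\;+\;\frac{|x|-d-\frac12}{n+1}.$$

The degree is at most $d$, and the last summand has absolute value less than 1. Suppose $f(x)=1$. The second sum vanishes by monotonicity. If $|x|\le d$, the first sum is at least 1, and otherwise the last summand is positive. Hence $p(x)>0$. In the same way, $f(x)=0$ implies $p(x)<0$. □

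## 5 Conclusions

For rectangular pulses and binary coding, a disjunction of $n-2$ threshold gates simulates every spiking neuron with $n\ge3$ inputs. For large $n$, no smaller number suffices. For the threshold order, the bounds are now as follows.

| Weights | Lower bound | Upper bound |
|---|---|---|
| all equal to 1 | $\Omega(\sqrt n)$, Theorem 10 | $O(\sqrt n\log n)$, Proposition 11 |
| positive integers of size $O(n^{26})$ | $\Omega(n/\log n)$, Theorem 4 | $\lfloor n/2\rfloor$, Proposition 12 |
| arbitrary | $\Omega(n)$, from Sherstov [12] | $\lfloor n/2\rfloor$, Proposition 12 |

Thus delays allow a neuron to reach nearly the largest possible order without inhibition and with only $O(\log n)$ bits per weight.

Some questions remain. We have not determined for which small $n$ the threshold number equals $n-2$, nor the best constant in the linear bound for arbitrary weights. The first two rows of the table leave a logarithmic gap. In Theorem 4 it arises because each of the $\log_2k$ levels of the construction uses its own $\Theta(k)$ inputs. Whether polynomially bounded weights allow linear threshold order is open.
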